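\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bu}{\mathbf u}\newcommand{\by}{\mathbf y}\newcommand{\bx}{\mathbf x}
\newcommand{\bw}{\mathbf w}\newcommand{\bv}{\mathbf v}\newcommand{\bz}{\mathbf z}
\newcommand{\be}{\mathbf e}\newcommand{\bff}{\mathbf f}\newcommand{\bg}{\mathbf g}
\newcommand{\bn}{\mathbf n}\newcommand{\bV}{\mathbf V}\newcommand{\bQ}{\mathbf Q}
\newcommand{\bphi}{\bm\phi}\newcommand{\bmu}{\bm\mu}
\newcommand{\cT}{\mathcal T}\newcommand{\cP}{\mathcal P}\newcommand{\cC}{\mathcal C}
\newcommand{\cZ}{\mathcal Z}\newcommand{\cS}{\mathcal S}
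\newcommand{\DD}{\mathbb D}\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}\newcommand{\CC}{\mathbb C}
\DeclareMathOperator{\re}{Re}\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Exponential convergence for Stokes Dirichlet boundary control]
{Exponential convergence of a two level finite element method for box constrained Stokes Dirichlet boundary control with analytic data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Dirichlet boundary control of the Stokes equations with an outflow condition, energy regularization and box constraints. For this problem Gudi and Sau obtained convergence of at most first order, under regularity hypotheses on the solution. We assume instead that the data are analytic and that zero lies strictly between the bounds. The domain is any Lipschitz polygon and the control acts on a segment. We prove that the optimal control has finitely many switching points, and we find its leading singularity at each of them. We extend the two level element to every polynomial degree and give a refinement algorithm that needs no information on the switching points. It returns an exactly admissible control, and with $N$ unknowns the energy error of the control, the state and the adjoint state is at most $C\exp(-\beta N^{1/3})$. Neither strict complementarity nor any property of the active set is assumed.
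\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
This article concerns the rate at which finite elements can approximate the solution of the control problem
\begin{equation}\label{eq:cost}
\min\ J(\bu,\by)=\frac12\norm{\bu-\bu_d}_{0,\Omega}^2+\frac\rho2\norm{\nabla\by}_{0,\Omega}^2
\end{equation}
subject to
\begin{equation}\label{eq:stokes}
\begin{gathered}
-\Delta\bu+\nabla p=\bff,\qquad \nabla\cdot\bu=0\quad\text{in }\Omega\subset\RR^2,\\
\bu=\by\ \text{ on }\Gamma_C,\qquad \bu=\mathbf 0\ \text{ on }\Gamma_D,\qquad
\partial_{\bn}\bu-p\bn=\mathbf 0\ \text{ on }\Gamma_N,
\end{gathered}
\end{equation}
and to the componentwise bounds
\begin{equation}\label{eq:bounds}
\by_a\le\by\le\by_b\quad\text{on }\Gamma_C.
\end{equation}

Energy regularization of Dirichlet controls was analyzed in \cite{OPS}, and the form used in \eqref{eq:cost} comes from \cite{CGN}. For the Laplacian, bounds on the control are treated in \cite{GS0} and sharper unconstrained estimates in \cite{Winkler}. For unconstrained Stokes control see \cite{GMSZ}. Gudi and Sau \cite{GS} discretized \eqref{eq:cost}--\eqref{eq:bounds} with linear velocities and controls on a fine mesh and constant pressures on a coarse mesh. They take a convex polygon, a straight $\Gamma_C$ and right angles at the transition points. They assume that the control, the velocity and the adjoint velocity lie in $\mathbf H^{3/2+\delta}(\Omega)$ and the two pressures in $H^{1/2+\delta}(\Omega)$, with $0<\delta\le\frac12$. Their main result \cite[Theorem 4.3]{GS} is
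\begin{equation}\label{eq:GS}
\rho\norm{\nabla(\by-\by_h)}_{0,\Omega}+\norm{\bu-\bu_h}_{0,\Omega}\le Ch^{\frac12+\delta}.
\end{equation}
In terms of the number $N$ of unknowns this is at best $N^{-1/2}$.

The optimal control solves a Signorini problem. Even for smooth data it is singular where a bound switches between active and inactive, and these points are unknown. The estimates for Signorini problems in \cite{DH,BGK,HL}, which include elements of higher degree, are algebraic. For linear problems, whose singular points are known, geometric meshes and increasing degree give exponential convergence \cite{GB,GuoSchwab}. The closest result for constrained control that we know is that of Wachsmuth and Wurst \cite{WW}. They prove exponential convergence for Neumann control of a scalar equation. They assume that there are finitely many switching points, and the mesh is refined towards these points a priori.

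Here we prove that there are finitely many switching points, and the method locates them itself. Below, $(\bphi,r)$ is the adjoint state.

\begin{theorem}[\bf Exponential convergence]\label{thm:main}
Let $\Omega$ be a Lipschitz polygon, $\Gamma_C$ a segment, $|\Gamma_N|>0$ and $\rho>0$. Assume that
\begin{equation}\label{eq:A}
\bff\text{ and }\bu_d\text{ are real analytic near }\overline\Omega,\qquad
\by_a<\mathbf 0<\by_b\ \text{ in both components}.
\end{equation}
For every $k\ge1$, Algorithm \ref{alg} returns a solution of the two level method of degree $k$ with $N\le Ck^3$ unknowns. The control $\by_h$ satisfies \eqref{eq:bounds} at every point of $\Gamma_C$, and
\begin{multline*}
\norm{\nabla(\by-\by_h)}_{0,\Omega}+\norm{\bu-\bu_h}_{1,\Omega}+\norm{p-p_H}_{0,\Omega}\\
+\norm{\bphi-\bphi_h}_{1,\Omega}+\norm{r-r_H}_{0,\Omega}\le C\exp(-\beta N^{1/3}).
\end{multline*}
To find the mesh, the algorithm solves $k$ discrete control problems with at most $Ck^8$ unknowns each. The constants $C,\beta>0$ depend on the problem and on the initial mesh, but not on $k$.
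\end{theorem}

Accuracy $\varepsilon$ thus requires $O(|\log\varepsilon|^3)$ unknowns, whereas \eqref{eq:GS} gives $O(\varepsilon^{-2})$ at best. Convexity, the angle condition and all hypotheses on the solution are removed. In exchange we need \eqref{eq:A}, so the theorem does not replace \eqref{eq:GS} for rough data or for a bound equal to zero. The constants are not explicit, the discrete problems are taken to be solved exactly, and no numerical experiments are reported.

The main step is the finiteness of the switching set (Theorem \ref{thm:reg}). For a scalar harmonic function and an analytic obstacle this goes back to Lewy \cite{Lewy72}; see also \cite{AN}. We use the classical device of reflecting the square of the complex gradient, and Lewy's continuation by ordinary differential equations \cite{Lewy59}. These do not suffice here. The flux datum of our Signorini problem is the adjoint stress, which inherits the singularities of the control, so that a switch in one component acts as a nonanalytic force on the other. We handle this with a unique continuation argument of Carleman and Hartman--Wintner type \cite{HW}, an energy identity of Weiss type \cite{Weiss,GP}, and the algebraic form of the Stokes coupling. The alternation of refinement and coarsening in the algorithm is an idea taken from \cite{BDD,CNSV}.

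Section \ref{sec:cont} contains the optimality system and the regularity theory. Section \ref{sec:disc} defines the discrete problem and the algorithm. The error estimates are proved in Section \ref{sec:err}, whose last subsection supplies the local analysis at a switching point.

\section{Continuous Control Problem}\label{sec:cont}

\subsection{Notations}
The hypotheses of Theorem \ref{thm:main} hold throughout. The polygon $\Omega$ is bounded and connected. Its boundary is divided into the open segment $\Gamma_C$ and two finite unions of segments $\Gamma_D$, $\Gamma_N$. Let $\cC$ consist of the corners of $\Omega$ and the endpoints of these parts. We write $\norm{\cdot}_{m,\omega}$ for the norm of $H^m(\omega)$ and $(\cdot,\cdot)$ for the $L^2(\Omega)$ product. Set
\begin{gather*}
\bV=\{\bv\in\mathbf H^1(\Omega):\bv=\mathbf 0\text{ on }\Gamma_D\cup\Gamma_C\},\qquad
\bQ=\{\bx\in\mathbf H^1(\Omega):\bx=\mathbf 0\text{ on }\Gamma_D\cup\Gamma_N\},\\
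\bQ_{ad}=\{\bx\in\bQ:\by_a\le\bx\le\by_b\text{ on }\Gamma_C\},\qquad
a(\bv,\bz)=(\nabla\bv,\nabla\bz),\qquad b(\bz,q)=-(q,\nabla\cdot\bz),
\end{gather*}
where $\by_a,\by_b\in\RR^2$. We use the complex variable $\zeta=x_1+ix_2$, the discs $\DD_R=\{|\zeta|<R\}$ and their upper halves $\DD_R^+$. Powers of $\zeta$ are taken with $0\le\arg\zeta\le\pi$. The positive constants $C,c,\beta$ may change from line to line. They depend on the problem and on the shape regularity of the meshes, but not on the degree or on the mesh sizes.

\subsection{The model problem}
We minimize \eqref{eq:cost} over $\by\in\bQ_{ad}$. There is a unique solution. It is characterized by $\bu=\bw+\by$, with $\bw,\bphi\in\bV$ and $p,r\in L^2(\Omega)$, and
\begin{subequations}\label{eq:opt}
\begin{align}
a(\bu,\bz)+b(\bz,p)&=(\bff,\bz), & b(\bu,q)&=0,\label{eq:state}\\
a(\bz,\bphi)-b(\bz,r)&=(\bu-\bu_d,\bz), & b(\bphi,q)&=0,\label{eq:adj}\\
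\langle\bmu,\bx-\by\rangle&\ge0,\label{eq:vi}
\end{align}
\end{subequations}
for all $\bz\in\bV$, $q\in L^2(\Omega)$ and $\bx\in\bQ_{ad}$. Here $\bmu\in\bQ'$ is defined by
\[
\langle\bmu,\bx\rangle=\rho\,a(\by,\bx)-a(\bx,\bphi)+b(\bx,r)+(\bu-\bu_d,\bx).
\]
This is shown in \cite[Section 2]{GS}. The argument uses only the well-posedness of the Stokes problem, and so applies on every Lipschitz polygon.

Taking $\bx-\by\in\mathbf H^1_0(\Omega)$ shows that $\by$ is harmonic. Near a part of $\Gamma_C$ where $\by,\bphi\in\mathbf H^2$ and $r\in H^1$, the functional $\bmu$ is the function $\rho\,\partial_\bn\by-\partial_\bn\bphi-r\bn$, and \eqref{eq:vi} gives
\begin{equation}\label{eq:signs}
\mu_j\ge0\ \text{ where }y_j<y_{b,j},\qquad \mu_j\le0\ \text{ where }y_j>y_{a,j},\qquad y_j'\,\mu_j=0
\end{equation}
almost everywhere, for $j=1,2$. The prime is the tangential derivative.

\subsection{Regularity of the solution}

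\begin{theorem}[\bf Finitely many switching points]\label{thm:reg}
There are a finite set $\cZ\subset\Gamma_C$ and a number $\gamma\in(0,1)$ with the following properties, where $\cS=\cC\cup\cZ$ and $d(x)=\dist(x,\cS)$.
\begin{enumerate}
\item[(i)] For $x\in\overline\Omega\setminus\cS$, the functions $\by,\bu,p,\bphi,r$ extend holomorphically to the ball in $\CC^2$ with centre $x$ and radius $c\,d(x)$. They are bounded there by $Cd(x)^{-2}$.
\item[(ii)] For $z\in\cC$, the $L^2$ norms of $\nabla\by,\nabla\bu,p,\nabla\bphi,r$ on $\Omega\cap B(z,R)$ are at most $CR^\gamma$. Moreover $\by\in C^{0,\gamma}(\overline{\Gamma_C})$, and $\by$ vanishes at the endpoints of $\Gamma_C$.
\item[(iii)] For $z\in\cZ$ there are $\kappa=\kappa_z\in\{\frac32,\frac52,\dots\}$ and polynomials $\bv_z,q_z$ of degree less than $\kappa$ such that, near $z$,
\[
|\bv-\bv_z|\le C|x-z|^{\kappa},\qquad |\nabla(\bv-\bv_z)|+|q-q_z|\le C|x-z|^{\kappa-1}
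\]
for $\bv\in\{\by,\bw,\bphi\}$ and $q\in\{p,r\}$. On $\Gamma_C$ near $z$, with arc length $t$ measured from $z$,
\begin{gather}
\by-\by_z=\mathbf c_\pm|t|^\kappa+o(|t|^\kappa)\quad(t\to0^\pm),\qquad(\mathbf c_+,\mathbf c_-)\ne0,\label{eq:lead}\\
\by_a\le\by_z\le\by_b,\qquad |\bmu\cdot(\by-\by_z)|\le C|t|^{2\kappa-1}.\label{eq:feas}
\end{gather}
\item[(iv)] The active set of each bound is a finite union of points and closed intervals.
\end{enumerate}
\end{theorem}

We use the following case of the analyticity theorem for elliptic boundary value problems \cite[Chapter 6]{Morrey}.

\smallskip\noindent
(S) \emph{Let $\omega$ be $\DD_1$ or $\DD_1^+$. Let $(\bv,q)\in\mathbf H^1(\omega)\times L^2(\omega)$ be a weak solution of $-\Delta\bv+\nabla q=\bg$, $\nabla\cdot\bv=0$. If $\omega=\DD_1^+$, let $\bv=\bv_0$ or $\partial_\bn\bv-q\bn=\mathbf 0$ on the diameter. Suppose that $\norm\bv_{1,\omega}+\norm q_{0,\omega}\le\Lambda$, and that $\bg,\bv_0$ are holomorphic and bounded by $\Lambda$ in the ball of radius $c_0$ about $0\in\CC^2$. Then $\bv,q$ extend holomorphically to the ball of radius $c_1$ with the bound $C\Lambda$, where $c_1$ and $C$ depend only on $c_0$.}
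\smallskip

Both boundary conditions are complementing, since the energy identity excludes nontrivial decaying Fourier modes in a half plane.

\begin{lemma}[\bf Decay at the corners]\label{lem:corner}
The $L^2$ bounds in Theorem \ref{thm:reg}(ii) hold for some $\gamma\in(0,1)$.
\end{lemma}

\begin{proof}
We use Widman's hole filling argument. Put $\Omega_R=\Omega\cap B(z,R)$ and $A_R=\Omega_{2R}\setminus\overline{\Omega_R}$, with $R$ so small that $\Omega_{2R}$ is a sector. Let $0\le\chi\le1$ be a cutoff that equals $1$ on $\Omega_R$, vanishes outside $\Omega_{2R}$ and satisfies $|\nabla\chi|\le C/R$.

Consider $\bv\in\bV$, $\bx\in\bQ$ and $q\in L^2(\Omega)$ such that $\nabla\cdot(\bv+\bx)=0$ and $a(\bv+\bx,\cdot)+b(\cdot,q)=(\bg,\cdot)$ on $\bV$. Put $X=\norm{\nabla\bx}_{0,\Omega_{2R}}+R\norm\bg_{0,\Omega}$. Let $q_R$ be the mean of $q$ on $A_R$ if neither side of the sector lies in $\Gamma_N$, and zero otherwise. Let $\bv_R$ be the mean of $\bv$ on $A_R$ if both sides lie in $\Gamma_N$, and zero otherwise. For $\omega\in\{A_R,\Omega_{2R}\}$, the scaled inf-sup and Poincar\'e inequalities give
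\[
\norm{q-q_R}_{0,\omega}\le C(\norm{\nabla\bv}_{0,\omega}+X),\qquad
\norm{\bv-\bv_R}_{0,\omega}\le CR\norm{\nabla\bv}_{0,\omega}.
\]
Test the equation with $\chi(\bv-\bv_R)\in\bV$. For this test function $q$ may be replaced by $q-q_R$, and its divergence is $\nabla\chi\cdot(\bv-\bv_R)-\chi\nabla\cdot\bx$. Young's inequality yields
\begin{equation}\label{eq:hole}
\norm{\nabla\bv}_{0,\Omega_R}^2\le C\norm{\nabla\bv}_{0,A_R}^2+CX^2 .
\end{equation}
Hence $\norm{\nabla\bv}_{0,\Omega_R}^2\le\vartheta\norm{\nabla\bv}_{0,\Omega_{2R}}^2+X^2$ with $\vartheta=C/(C+1)$. If $X\le CR^\gamma$ and $4^\gamma\vartheta<1$, iteration gives $\norm{\nabla\bv}_{0,\Omega_R}\le CR^\gamma$. Then $|q_R-q_{R/2}|\le CR^{\gamma-1}$. Summing over dyadic radii gives $|q_R|\le CR^{\gamma-1}$, and so $\norm q_{0,\Omega_R}\le CR^\gamma$.

Apply this first with $(\bv,\bx,q)=(\bphi,\mathbf 0,-r)$. Next, $\by$ vanishes on at least one side of the sector. The choice $\bx=(1-\chi)\by$ in \eqref{eq:vi} therefore gives \eqref{eq:hole} for $\by$, with $X=\norm{\nabla\bphi}_{0,\Omega_{2R}}+\norm r_{0,\Omega_{2R}}+R$. After decreasing $\gamma$ we obtain the bound for $\nabla\by$. Finally take $(\bv,\bx,q)=(\bw,\by,p)$.
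\end{proof}

Let $x_0\in\Gamma_C$ and $0<R\le c\dist(x_0,\cC)$, so that $\Omega\cap B(x_0,R)$ is a half disc. Map it onto $\DD_1^+$ by a similarity. We keep the values of $\by,\bu,\bphi$, multiply $p,r,\bmu$ by $R$, and retain the names. Put
\[
\Lambda=R^2+\norm\by_{1,\DD_1^+}+\norm\bu_{1,\DD_1^+}+\norm\bphi_{1,\DD_1^+}+\norm p_{0,\DD_1^+}+\norm r_{0,\DD_1^+}.
\]

\begin{lemma}[\bf Complex form of the optimality system]\label{lem:complex}
There are $R_0>0$, independent of $x_0$ and $R$, and holomorphic maps $\Phi:\DD_{R_0}^+\to\CC^2$ and $G:\DD_{R_0}\to\CC^2$ such that
\begin{equation}\label{eq:rep}
\by=\re\Phi'\ \text{ in }\DD_{R_0}^+,\qquad \bmu=\rho\im(\Phi''+B\Phi+G)\ \text{ on }(-R_0,R_0).
\end{equation}
Here $B$ is a constant Hermitian matrix with $|B|\le C$ and $\im B_{12}\ne0$. The map $\Phi$ is $C^2$ on the closed half disc, and $\norm\Phi_{C^2}+\sup|G|\le C\Lambda$.
\end{lemma}

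\begin{proof}
Local regularity for the Stokes system bounds $\bphi$ in $\mathbf H^2$ and $r$ in $H^1$ on $\DD_{1/2}^+$ by $C\Lambda$. Let $D_\tau$ be a tangential difference quotient and $0\le\chi\le1$ a cutoff. The function $\by+\frac{\tau^2}2D_{-\tau}(\chi^2D_\tau\by)$ is a pointwise convex combination of translates of $\by$, so it is admissible in \eqref{eq:vi}. As in \cite{Brezis}, this and $\Delta\by=\mathbf 0$ give $\norm\by_{2,\DD_{1/4}^+}\le C\Lambda$. Thus \eqref{eq:signs} holds, and $\by=\re\Phi'$ for a holomorphic $\Phi$ with $\norm\Phi_{3,\DD^+_{1/4}}\le C\Lambda$.

For the moment, express vectors in the frame $\be_1,\be_2$ of the new coordinates. With $\bm\ell=(1,i)$ and $\psi=\Phi_1+i\Phi_2$, define
\begin{equation}\label{eq:star}
\begin{aligned}
\bu^*&=\re\big(\Phi'+ix_2\psi''\bm\ell\big), & p^*&=-2\re\psi'',\\
\bphi^*&=R^2\re\big(\tfrac i2x_2\psi\,\be_1-\tfrac14x_2^2\psi'\bm\ell\big), & r^*&=R^2\re\big(\tfrac12\psi+i\Phi_2\big).
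\end{aligned}
\end{equation}
A holomorphic function $g$ satisfies $\nabla g=g'\bm\ell$, $\Delta(x_2g)=2ig'$ and $\Delta(x_2^2g)=2g+4ix_2g'$. From these identities,
\[
-\Delta\bu^*+\nabla p^*=\mathbf 0,\qquad-\Delta\bphi^*-\nabla r^*=R^2\bu^*,\qquad\nabla\cdot\bu^*=\nabla\cdot\bphi^*=0 .
\]
On the diameter, $\bu^*=\by$ and $\bphi^*=\mathbf 0$. Apply (S), after a fixed dilation, first to $(\bu-\bu^*,p-p^*)$, whose force is $R^2\bff$. Then apply it to $(\bphi-\bphi^*,r^*-r)$, whose force is $R^2(\bu-\bu^*-\bu_d)$. Both pairs are holomorphic and bounded by $C\Lambda$ in a fixed complex ball. Since $\bmu=-\rho\,\partial_2\by+\partial_2\bphi+r\be_2$, we obtain \eqref{eq:rep} with
\[
B=-\frac{R^2}{2\rho}\begin{pmatrix}1&i\\-i&3\end{pmatrix}.
\]
Returning to the original components conjugates $B$ by a real orthogonal matrix. The result is Hermitian, and $|\im B_{12}|$ is unchanged.

It remains to bound $\Phi''$. Put $P=B\Phi+G$ and $\Xi_j=\Phi_j''+i\im P_j\in H^1$. The trace of $\Xi_j$ is $y_j'+i\mu_j/\rho$, so $\Theta=\Xi_j^2$ has a real trace by \eqref{eq:signs}. Extend it by $\Theta(\bar\zeta)=\overline{\Theta(\zeta)}$. In the upper half disc $|\bar\partial\Theta|\le|\Xi_j||P_j'|$. Hence $\Theta$ and $\bar\partial\Theta$ have $L^4$ norms at most $C\Lambda^2$, and $\norm\Theta_{C^{0,1/2}}\le C\Lambda^2$ on a smaller disc. If a continuous function has a square that varies by at most $\varepsilon^2$ along a path, then the function itself varies by at most $3\varepsilon$. Therefore $\norm{\Xi_j}_{C^{0,1/4}}\le C\Lambda$.
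\end{proof}

The next proposition is proved in Subsection \ref{sec:local}.

\begin{proposition}[\bf Local structure]\label{prop:local}
In Lemma \ref{lem:complex} put $F=\Phi''$, and put $\xi_j=y_j'+i\mu_j/\rho$ on the diameter. There is $\varepsilon>0$ such that the following hold.
\begin{enumerate}
\item[(a)] Either $F$ extends holomorphically across $0$, or
\begin{equation}\label{eq:Fexp}
F=\text{\rm polynomial}+\mathbf c\,\zeta^\nu+O(|\zeta|^{\nu+\varepsilon}),\qquad \nu\in\{\tfrac12,\tfrac32,\dots\},\quad\mathbf c\ne0 .
\end{equation}
\item[(b)] If $y_j(0)$ equals one of its bounds, then on each of $(-\varepsilon,0)$ and $(0,\varepsilon)$ the function $\xi_j$ has no zero or vanishes identically.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
Let $x_0\in\Gamma_C$ be near an endpoint, and take $R=c\dist(x_0,\cC)$. Each of $\by,\bw,\bphi$ vanishes on one side of the sector at that endpoint. So Lemma \ref{lem:corner} and Poincar\'e's inequality give $\Lambda\le CR^\gamma$. By Lemma \ref{lem:complex}, $|\by(x_0)|+R|\by'(x_0)|\le CR^\gamma$ in the original variables. This completes (ii). By \eqref{eq:A}, no bound is active near the endpoints.

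Call an open interval of $\Gamma_C$ \emph{pure} if, for each $j$, either $y_j'\equiv0$ or $\mu_j\equiv0$ on it. Suppose that the diameter in Lemma \ref{lem:complex} is pure. Let $L$ be the diagonal matrix with $L_{jj}=0$ if $y_j'\equiv0$, and $L_{jj}=1$ otherwise. Each component of
\[
S=\Phi''+L(B\Phi+G)
\]
is real or imaginary on the diameter, so $S$ extends to $\DD_{R_0}$ by Schwarz reflection. Read this identity as a linear differential equation for $\Phi$. It extends $\Phi$ to $\DD_{R_0}$ with the bound $C\Lambda$.

Let $\cZ$ be the set of points of $\Gamma_C$ across which $\by$ has no harmonic extension. The function $\xi_j$ is continuous with values in $\RR\cup i\RR$. On an interval without zeros it therefore stays real or stays imaginary. Also $\mu_j=0$ near a point where both bounds on $y_j$ are inactive. By Proposition \ref{prop:local}(b), every point of $\Gamma_C$ thus has a pure interval on either side. The intervals next to the endpoints are pure as well. Hence $\cZ$ has no accumulation point in $\overline{\Gamma_C}$, and it is finite. The same observation shows that $y_j$ is constant or strictly monotone on either side of each of its active points. By compactness this gives (iv).

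On an interval that avoids $\cZ$, the functions $y_j'$ and $\mu_j$ are analytic and their product is zero. Such an interval is pure. Now let $x\in\partial\Omega\setminus\cS$ and rescale with $R=c\,d(x)$, so that $\Lambda\le C/R$. We extend $\by$ as above if $x\in\Gamma_C$, and by odd reflection otherwise. Then (S) extends $(\bu,p)$, and after that $(\bphi,r)$. This proves (i) on the boundary, and with a smaller $c$ at all points within distance $c'd(x)$ of it. At the remaining points we use the interior case of (S).

For (iii), centre the coordinates at $z\in\cZ$. Then \eqref{eq:Fexp} holds, and we set $\kappa=\nu+1$. Subtract from $\Phi$ its Taylor polynomial of degree less than $\nu+2$. The remainder $\tilde\Phi$ satisfies $\tilde\Phi''=O(|\zeta|^\nu)$, and $x_2\tilde\Phi'''=O(|\zeta|^\nu)$ by Cauchy's estimate. The pointwise bounds follow from \eqref{eq:star} and the analyticity of the differences $\bu-\bu^*$, $p-p^*$, $\bphi-\bphi^*$ and $r-r^*$. The leading term of $\by-\by_z$ is $\re(\mathbf c\,\zeta^\kappa)/\kappa$. Since $e^{i\pi\kappa}=\pm i$, this gives \eqref{eq:lead}.

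To prove \eqref{eq:feas}, write $\xi_j=\pi_j(t)+O(|t|^\nu)$ with a polynomial $\pi_j$ of degree less than $\nu$. Then $y_{z,j}'=\re\pi_j$. If $\pi_j=0$, then $y_{z,j}=y_j(0)$ and $\mu_j=O(|t|^\nu)$. Otherwise the lowest nonzero coefficient of $\pi_j$ is imaginary or real, and $\xi_j$ is of the same kind near $0$. In the imaginary case $y_j$ is constant and equals $y_{z,j}$. In the real case $\mu_j=0$, and $y_{z,j}-y_j(0)$ has the sign of $y_j-y_j(0)$ near $0$. In all three cases \eqref{eq:feas} follows.
\end{proof}

\section{Discrete Control Problem}\label{sec:disc}
Let $\cT_H$ be a conforming shape regular triangulation whose vertices include $\cC$. It need not be quasi-uniform. Joining the edge midpoints of each triangle gives $\cT_h$. For $k\ge1$, let $\bV_h\subset\bV$ and $\bQ_h\subset\bQ$ consist of the continuous fields that are piecewise of degree at most $k$ on $\cT_h$. Put
\[
M_H=\{q\in L^2(\Omega):q|_T\in\PP_{k-1}\ \text{for all }T\in\cT_H\},\qquad\bQ^h_{ad}=\bQ_h\cap\bQ_{ad}.
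\]
The discrete state of $\bx_h\in\bQ_h$ is the pair in $(\bx_h+\bV_h)\times M_H$ that satisfies \eqref{eq:state} for test functions in $\bV_h\times M_H$. The discrete problem is to minimize $J$ over $\bQ^h_{ad}$ with this state. For $k=1$ it is the method of \cite{GS}. For $k>1$ the bounds on each edge can be written as linear matrix inequalities, by the Markov--Luk\'acs theorem.

\begin{proposition}[\bf Discrete optimality system]\label{prop:disc}
The pair $(\bV_h,M_H)$ has an inf-sup constant of at least $ck^{-2}$. The discrete problem has a unique solution $\by_h$. Together with its state $(\bu_h,p_H)$ and adjoint state $(\bphi_h,r_H)$, it satisfies \eqref{eq:opt} with the discrete spaces in place of the continuous ones.
\end{proposition}

\begin{proof}
Let $q\in M_H$, let $\bar q$ be its mean on each $T\in\cT_H$, and put $s(q)=\sup_{\bv\in\bV_h}b(\bv,q)/\norm{\nabla\bv}_{0,\Omega}$. Let $\varphi_1,\varphi_2,\varphi_3$ be the hat functions of $\cT_h$ at the edge midpoints of $T$. The piecewise quadratic function $\varphi_T=\varphi_1\varphi_2+\varphi_2\varphi_3+\varphi_3\varphi_1$ vanishes on $\partial T$, and $h_T^2\varphi_T\ge c\dist(\cdot,\partial T)^2$ in $T$. So $\bv|_T=h_T^2\varphi_T\nabla q$ defines a field in $\bV_h$, and
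\[
b(\bv,q)=\sum_Th_T^2\int_T\varphi_T|\nabla q|^2=:Y^2,\qquad\norm{\nabla\bv}_{0,\Omega}\le Ck^2Y
\]
by Markov's inequality. The weighted Poincar\'e inequality $\norm{q-\bar q}_{0,T}\le C\norm{\dist(\cdot,\partial T)\nabla q}_{0,T}$ of \cite{BS} gives $\norm{q-\bar q}_{0,\Omega}\le CY\le Ck^2s(q)$. The pair with $k=1$ is uniformly stable \cite[Proposition 3.1]{GS}. Hence $\norm{\bar q}_{0,\Omega}\le Cs(\bar q)\le Cs(q)+C\norm{q-\bar q}_{0,\Omega}$, which proves the first claim. The rest follows from strict convexity, as in the continuous case.
\end{proof}

By the standard estimates for saddle point problems \cite{BBF}, a pair $(\bv_h,q_H)\in\bV_h\times M_H$ with $a(\bv_h,\cdot)+b(\cdot,q_H)=\ell_1$ and $b(\bv_h,\cdot)=\ell_2$ satisfies
\begin{equation}\label{eq:stab}
\norm{\bv_h}_{1,\Omega}+\norm{q_H}_{0,\Omega}\le Ck^4\big(\norm{\ell_1}_{\bV_h'}+\norm{\ell_2}_{M_H'}\big).
\end{equation}

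We now construct the meshes. Fix an initial triangulation $\cT_0$ whose vertices include $\cC$, labelled for newest vertex bisection as in \cite{BDD}. Its edges on $\Gamma_C$ form a partition $\cP_0$. The closed intervals obtained from these edges by repeated halving are called \emph{dyadic}.

Given a partition $\cP$ of $\overline{\Gamma_C}$ into dyadic intervals, define $\cT(\cP)$ as follows. Bisect triangles along $\Gamma_C$ until every $I\in\cP$ is a union of edges. Then bisect the triangles at the points of $\cC$ a further $2k$ times. Restore conformity after each step. Halving a boundary edge takes at most two requested bisections. By \cite{BDD}, the total number of new triangles is at most a constant times the number of requested bisections, and the meshes are uniformly shape regular. Write $h_z$ for the largest diameter of a coarse triangle containing $z$. Then
\begin{equation}\label{eq:mesh}
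\#\cT(\cP)\le C(\#\cP+k),\qquad h_z\le C|I|\ \ (z\in I\in\cP),\qquad h_z\le C2^{-k}\ \ (z\in\cC).
\end{equation}

For a dyadic interval $I$, let $I^*$ be the intersection of $\Gamma_C$ with the concentric interval of length $3|I|$. Define the indicator
\[
\eta_I(\bv)=|I|^{-1/2}\min_{\mathbf q\in\PP_k^2}\norm{\bv-\mathbf q}_{0,I^*}.
\]
The partition $\cP(\bv)$ is obtained from $\cP_0$ in $k$ steps. Each step halves one interval of the current partition with the largest $\eta_I(\bv)$.

\begin{algorithm}\label{alg}
Given $k$, put $\by^0=\mathbf 0$.
\begin{enumerate}
\item For $n=0,\dots,k-1$, divide each interval of $\cP(\by^n)$ into $2^{\lceil5\log_2k\rceil}$ equal parts, and call the resulting partition $\cP^n$. Let $\by^{n+1}$ be the discrete optimal control for $\cT_H=\cT(\cP^n)$.
\item Return the discrete solution for $\cT_H=\cT(\cP(\by^k))$.
\end{enumerate}
\end{algorithm}

\section{Error Analysis}\label{sec:err}
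We first estimate the error for an arbitrary mesh $\cT_H$ and degree $k$. For $\bx_h\in\bQ^h_{ad}$ put
\[
E(\bx_h)=\langle\bmu,\bx_h-\by\rangle^{1/2}+\norm{\by-\bx_h}_{1,\Omega}
+\sum_{\bv\in\{\bw,\bphi\}}\inf_{\bv_h\in\bV_h}\norm{\bv-\bv_h}_{1,\Omega}
+\sum_{q\in\{p,r\}}\inf_{q_H\in M_H}\norm{q-q_H}_{0,\Omega}.
\]
The following estimate is of Falk's type \cite{Falk}. It corresponds to \cite[Theorem 4.1]{GS}, with the dependence on $k$ made explicit.

\begin{theorem}[\bf Abstract error estimate]\label{thm:abs}
For every $\bx_h\in\bQ^h_{ad}$,
\begin{align*}
\norm{\nabla(\by-\by_h)}_{0,\Omega}+\norm{\bu-\bu_h}_{0,\Omega}&\le Ck^4E(\bx_h),\\
\norm{\bu-\bu_h}_{1,\Omega}+\norm{p-p_H}_{0,\Omega}+\norm{\bphi-\bphi_h}_{1,\Omega}+\norm{r-r_H}_{0,\Omega}&\le Ck^8E(\bx_h).
\end{align*}
\end{theorem}

\begin{proof}
Let $(\tilde\bu,\tilde p)$ be the discrete state of $\bx_h$. Let $(\tilde\bphi,\tilde r)$ be the Galerkin solution of \eqref{eq:adj}, with the exact $\bu$ on the right. Applying \eqref{eq:stab} to their differences from best approximations gives
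\begin{equation}\label{eq:aux}
\norm{\bu-\tilde\bu}_{1,\Omega}+\norm{p-\tilde p}_{0,\Omega}+\norm{\bphi-\tilde\bphi}_{1,\Omega}+\norm{r-\tilde r}_{0,\Omega}\le Ck^4E(\bx_h).
\end{equation}
Put $\be_y=\bx_h-\by_h$ and $\be_u=\tilde\bu-\bu_h$. Then $\be_u-\be_y\in\bV_h$, $a(\be_u,\tilde\bphi)=0$ and $b(\be_u,\tilde r)=0$. Testing the equation for $(\tilde\bphi,\tilde r)$ with $\be_u-\be_y$ therefore gives
\[
\rho\,a(\by,\be_y)+(\bu-\bu_d,\be_u)=\langle\bmu,\be_y\rangle+a(\be_y,\bphi-\tilde\bphi)-b(\be_y,r-\tilde r).
\]
The optimality of $\by_h$ gives $\rho\,a(\by_h,\be_y)+(\bu_h-\bu_d,\be_u)\ge0$. Since $\by_h\in\bQ_{ad}$, we also have $\langle\bmu,\be_y\rangle\le\langle\bmu,\bx_h-\by\rangle$. Consequently
\begin{align*}
\rho\norm{\nabla\be_y}_{0,\Omega}^2+\norm{\be_u}_{0,\Omega}^2\le{}&\langle\bmu,\bx_h-\by\rangle+\rho\,a(\bx_h-\by,\be_y)+(\tilde\bu-\bu,\be_u)\\
&+a(\be_y,\bphi-\tilde\bphi)-b(\be_y,r-\tilde r).
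\end{align*}
Young's inequality and \eqref{eq:aux} prove the first estimate. By \eqref{eq:stab}, the pair $(\be_u,\tilde p-p_H)$ is bounded by $Ck^4\norm{\nabla\be_y}_{0,\Omega}$, and the pair $(\tilde\bphi-\bphi_h,\tilde r-r_H)$ by $Ck^4\norm{\bu-\bu_h}_{0,\Omega}$. This proves the second estimate.
\end{proof}

Set $\kappa_z=\gamma$ for $z\in\cC$. In the next lemma the exponents $\kappa_z$ are not halved by the square root in $E$. The analysis of the algorithm depends on this.

\begin{lemma}\label{lem:approx}
There is $\bx_h\in\bQ^h_{ad}$ with $E(\bx_h)\le C\sum_{z\in\cS}h_z^{\kappa_z}+Ce^{-\beta k}$.
\end{lemma}

\begin{proof}
We use the following approximation result \cite[Section 3.2]{Melenk}. On a shape regular triangle $T$ there is a linear operator $\Pi_k$ with values in $\PP_k$ that acts on each edge as Gauss--Lobatto interpolation. If $v$ is holomorphic in the $c_0h_T$-neighbourhood $\omega_T\subset\CC^2$ of $T$, then
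\begin{equation}\label{eq:hp}
\norm{v-\Pi_kv}_{W^{1,\infty}(T)}\le Ce^{-\beta_0k}\sup_{\omega_T}|\nabla v| .
\end{equation}
Here $\beta_0>0$ depends only on $c_0$ and the shape regularity.

Put $R_z=\max(h_z,e^{-\theta k})$, where $\theta>0$ is fixed below. We may assume that all $R_z$ are less than a small constant, since otherwise $\bx_h=\mathbf 0$ suffices. Shape regularity gives
\begin{equation}\label{eq:lip}
h_T\le C\big(h_z+\dist(z,T)\big),\qquad T\in\cT_H .
\end{equation}
So the triangles that meet $B(z,R_z)$ lie in $B(z,C_1R_z)$. Let $\chi_z$ be the piecewise linear interpolant on $\cT_H$ of a radial cutoff that equals $1$ on $B(z,C_1R_z)$ and $0$ outside $B(z,2C_1R_z)$. Then $0\le\chi_z\le1$ and $|\nabla\chi_z|\le C/R_z$. The supports lie in balls $B(z,C_2R_z)$, which we may take to be disjoint.

For $z\in\cC$ put $v_z=0$ for each $v\in\{\by,\bw,\bphi,p,r\}$, with one exception. If both sides at $z$ lie in $\Gamma_N$, let $\bw_z$ and $\bphi_z$ be the means over $\Omega\cap B(z,C_2R_z)$. For all five functions define
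\[
v^\flat=v-\sum_{z\in\cS}\chi_z(v-v_z).
\]
For $z\in\cZ$ the polynomials $\bw_z,\bphi_z$ vanish on $\Gamma_C$, because their degree is less than $\kappa_z$. Hence $\bw^\flat,\bphi^\flat\in\bV$. By \eqref{eq:feas}, $\by^\flat\in\bQ_{ad}$. Theorem \ref{thm:reg}(ii),(iii) and Poincar\'e's inequality bound $v-v^\flat$ by $C\sum_zR_z^{\kappa_z}$, in $\mathbf H^1$ for the vector fields and in $L^2$ for the pressures. For $z\in\cC$, Theorem \ref{thm:reg}(ii) gives $\by\pm\chi_z\by\in\bQ_{ad}$, so that $\langle\bmu,\chi_z\by\rangle=0$. With \eqref{eq:feas} we obtain
\begin{equation}\label{eq:gap}
\langle\bmu,\by^\flat-\by\rangle\le C\sum_{z\in\cZ}R_z^{2\kappa_z}.
\end{equation}

On a triangle that meets some $B(z,R_z)$ we have $v^\flat=v_z$. Every other triangle satisfies $\dist(T,\cS)\ge\max(e^{-\theta k},ch_T)$, by \eqref{eq:lip}. Using Theorem \ref{thm:reg}(i), we see in both cases that $v^\flat|_T$ is holomorphic in $\omega_T$ with $|\nabla v^\flat|\le Ce^{3\theta k}$, for a constant $c_0$ independent of $\theta$. Choose $\theta=\beta_0/4$. Apply $\Pi_k$ on $\cT_h$ to the vector fields, and $\Pi_{k-1}$ on $\cT_H$ to the pressures. The results lie in $\bQ_h$, $\bV_h$ and $M_H$, and by \eqref{eq:hp} their elementwise $W^{1,\infty}$ errors are at most $Ce^{-\theta k}$.

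Finally, since $\by_a<\mathbf 0<\by_b$, the function $\bx_h=(1+C_3e^{-\theta k})^{-1}\Pi_k\by^\flat$ belongs to $\bQ^h_{ad}$ for a suitable $C_3$. It satisfies $\norm{\bx_h-\by^\flat}_{1,\Omega}\le Ce^{-\theta k}$. Together with \eqref{eq:gap} this proves the lemma.
\end{proof}

Theorem \ref{thm:abs} and Lemma \ref{lem:approx} give the next two results, after a decrease of $\beta$. The switching points need not be vertices of the mesh.

\begin{theorem}[\bf Error estimate of the control]\label{thm:control}
For every mesh $\cT_H$ as in Section \ref{sec:disc} and every $k\ge1$,
\[
\norm{\nabla(\by-\by_h)}_{0,\Omega}+\norm{\bu-\bu_h}_{0,\Omega}\le Ck^4\sum_{z\in\cS}h_z^{\kappa_z}+Ce^{-\beta k}.
\]
\end{theorem}

\begin{theorem}[\bf Error estimate of the state and the adjoint state]\label{thm:state}
For the same meshes and degrees,
\[
\norm{\bu-\bu_h}_{1,\Omega}+\norm{p-p_H}_{0,\Omega}+\norm{\bphi-\bphi_h}_{1,\Omega}+\norm{r-r_H}_{0,\Omega}\le Ck^8\sum_{z\in\cS}h_z^{\kappa_z}+Ce^{-\beta k}.
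\]
\end{theorem}

\subsection{Convergence of the algorithm}
We must show that Algorithm \ref{alg} makes $h_z$ exponentially small at every $z\in\cZ$.

\begin{lemma}\label{lem:ind}
There is $k_0$ such that the following hold for $k\ge k_0$.
\begin{enumerate}
\item[(a)] $\eta_I(\bv)\le C\norm{\nabla\bv}_{0,\Omega}$ for all dyadic $I$ and all $\bv\in\bQ$.
\item[(b)] Fewer than $k$ dyadic intervals satisfy $\eta_I(\by)>Ce^{-\beta k}$.
\item[(c)] If a dyadic interval $I$ contains $z\in\cZ$, then $\eta_I(\by)\ge c\,(k^{-2}|I|)^{\kappa_z}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Taking for $\mathbf q$ the mean of $\bv$ gives $\eta_I(\bv)\le C|\bv|_{H^{1/2}(I^*)}$. Now use the trace theorem.

(b) Let $\theta>0$ be small. If $|I|<e^{-\theta k}$, then $\eta_I(\by)\le Ce^{-\gamma\theta k}$ by Theorem \ref{thm:reg}(ii). Suppose that $|I|\ge e^{-\theta k}$ and $\dist(I^*,\cS)\ge|I|$. Theorem \ref{thm:reg}(i) and Bernstein's approximation theorem then give $\eta_I(\by)\le Ce^{2\theta k-\beta_1k}$, with $\beta_1$ independent of $\theta$. Each generation contains a bounded number of the remaining intervals, so there are at most $C(1+\theta k)$ of them. Choose $\theta$ small and then $k_0$ large.

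(c) Write $\kappa=\kappa_z$ and place $z$ at $t=0$. Since $z$ is an interior point of $\Gamma_C$, the set $I^*$ contains an interval $(-l,l)$ with $l=c|I|$ on which Theorem \ref{thm:reg}(iii) applies. We may assume that $\eta_I(\by)\le|I|^\kappa$ and $k>\kappa$. Let $\mathbf q$ be the minimizer in $\eta_I(\by)$, and put $\mathbf q_0=\mathbf q-\by_z\in\PP_k^2$. Then $\norm{\mathbf q_0}_{0,(-l,l)}\le Cl^{\kappa+1/2}$.

Fix an integer $m>3\kappa+2$. The inequalities of Nikolskii and Bernstein give $|\mathbf q_0^{(m)}|\le Ck^{m+1}l^{\kappa-m}$ on $(-l/2,l/2)$. Put $l'=k^{-3/2}l$. On $(-l',l')$, the difference between $\mathbf q_0$ and its Taylor polynomial of degree $m-1$ is at most
\[
Ck^{m+1}l^{\kappa-m}(l')^m=Ck^{(3\kappa+2-m)/2}(l')^\kappa=o\big((l')^\kappa\big).
\]
The remainder in \eqref{eq:lead} is also $o((l')^\kappa)$ there. Both statements hold as $k\to\infty$, uniformly in $I$. Since $\kappa$ is not an integer, the distance of $\mathbf c_\pm|t|^\kappa$ from $\PP_{m-1}^2$ in $L^2(-l',l')$ is a fixed positive multiple of $(l')^{\kappa+1/2}$. For large $k$ we conclude that
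\[
\eta_I(\by)\ge c\,l^{-1/2}(l')^{\kappa+1/2}=c\,k^{-\frac32\kappa-\frac34}\,l^\kappa\ge c\,k^{-2\kappa}l^\kappa ,
\]
where the last step uses $\kappa\ge\frac32$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:mesh}, the final mesh has $O(k)$ triangles and the intermediate meshes have $O(k^6)$. This gives the stated numbers of unknowns. For bounded $k$ the error is bounded, by Theorems \ref{thm:control} and \ref{thm:state}. So let $k$ be large.

Let $\bv\in\bQ$ and $\epsilon=\norm{\nabla(\by-\bv)}_{0,\Omega}$. The construction of $\cP(\bv)$ halves $k$ distinct intervals. By Lemma \ref{lem:ind}(b), one of them, say $I$, satisfies $\eta_I(\by)\le Ce^{-\beta k}$. Each indicator is a seminorm. At the step when $I$ is chosen, Lemma \ref{lem:ind}(a) therefore gives, for every interval $I'$ of the current partition,
\[
\eta_{I'}(\by)\le\eta_{I'}(\bv)+C\epsilon\le\eta_I(\bv)+C\epsilon\le C(\epsilon+e^{-\beta k}).
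\]
Later steps only shorten the intervals. By Lemma \ref{lem:ind}(c), an interval $I_z\in\cP(\bv)$ containing $z\in\cZ$ satisfies
\begin{equation}\label{eq:locate}
(k^{-2}|I_z|)^{\kappa_z}\le C(\epsilon+e^{-\beta k}).
\end{equation}

Put $\epsilon_n=\norm{\nabla(\by-\by^n)}_{0,\Omega}$ and take $\bv=\by^n$. On $\cT(\cP^n)$ we have $h_z\le Ck^{-5}|I_z|$ for $z\in\cZ$. Since $\kappa_z\ge\frac32$, estimate \eqref{eq:locate} gives $h_z^{\kappa_z}\le Ck^{-9/2}(\epsilon_n+e^{-\beta k})$. For $z\in\cC$ we have $h_z\le C2^{-k}$. Theorem \ref{thm:control} now yields
\[
\epsilon_{n+1}\le Ck^{-1/2}\epsilon_n+Ce^{-\beta k}\le\tfrac12\epsilon_n+Ce^{-\beta k},
\]
with constants independent of $n$. Hence $\epsilon_k\le Ce^{-\beta k}$.

Finally apply \eqref{eq:locate} with $\bv=\by^k$. The final mesh satisfies $h_z^{\kappa_z}\le Ck^{2\kappa_z}e^{-\beta k}$ for $z\in\cZ$. By Theorems \ref{thm:control} and \ref{thm:state}, the total error is at most $Ce^{-\beta k}$ with a smaller $\beta$. Since $N\le Ck^3$, the theorem follows.
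\end{proof}

\subsection{Local analysis at a switching point}\label{sec:local}
This subsection proves Proposition \ref{prop:local}. It uses only Lemma \ref{lem:complex} and \eqref{eq:signs}. We write $O(|\zeta|^{\tau-})$ for a quantity that is $O(|\zeta|^{\tau'})$ for every $\tau'<\tau$. A function is \emph{flat} if it is $O(|\zeta|^\tau)$ for all $\tau$.

A continuous function $\Theta$ on a closed half disc that is real on the diameter is always extended by $\Theta(\bar\zeta)=\overline{\Theta(\zeta)}$. This creates no singular part of $\bar\partial\Theta$ on the diameter. Let $\mathcal Kg(\zeta)=\frac1\pi\int_{\DD_R}\frac{g(\eta)}{\zeta-\eta}\,dA(\eta)$ be the Cauchy transform. The function $\Theta-\mathcal K\bar\partial\Theta$ is holomorphic. Two standard consequences are
\begin{gather}
\sup_{\DD_R}|\Theta|\le\sup_{\partial\DD_R}|\Theta|+4R\sup_{\DD_R}|\bar\partial\Theta|,\label{eq:D1}\\
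\bar\partial\Theta=O(|\zeta|^{(\tau-1)-}),\ \tau>1\quad\Longrightarrow\quad\Theta=\text{polynomial in }\zeta+O(|\zeta|^{\tau-}).\label{eq:D2}
\end{gather}
For \eqref{eq:D2}, subtract $\zeta^m\mathcal K(\zeta^{-m}\bar\partial\Theta)$, where $m$ is the largest integer below $\tau$.

The next lemma will be used with $n=2$ and with $n=1$.

\begin{lemma}\label{lem:dich}
Let $F$ be a continuous $\CC^n$-valued function on a closed half disc, holomorphic inside. Let $K$ be an entire matrix function with $K(0)=0$, let $G$ be holomorphic near $0$, and put
\[
P=K*F+G,\qquad(K*F)(\zeta)=\int_0^\zeta K(\zeta-\eta)F(\eta)\,d\eta .
\]
Suppose that $\xi_j=F_j+i\im P_j$ has a real square on the diameter for each $j$. Then either $F$ extends holomorphically across $0$, or \eqref{eq:Fexp} holds. In the second case put $s=\nu+2$. Then:
\begin{enumerate}
\item[(a)] If $c_j\ne0$, then $c_j^2\in\RR$ and $\xi_j(t)=c_jt^\nu+o(|t|^\nu)$.
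\item[(b)] If the zeros of $\xi_j$ accumulate at $0$, then $W_j=F_j+iq_j=O(|\zeta|^{s-})$. Here $q_j$ is the real Taylor polynomial of $\im P_j(t)$ of degree less than $s$.
\end{enumerate}
In particular, if $n=1$ and the zeros of $\xi_1$ accumulate at $0$, then $\xi_1\equiv0$ near $0$.
\end{lemma}

\begin{proof}
Let $\nu\in[0,\infty]$ be the supremum of all $\tau$ for which $F=\text{polynomial}+O(|\zeta|^\tau)$. We use the following remark twice. If $\xi_j(t)\sim c\,t^m$ with $c\in\CC\setminus\{0\}$ and an integer $m$, then $\xi_j$ is imaginary on a whole neighbourhood of $0$, or real on it. By Schwarz reflection, $F_j$ or $F_j+P_j$, respectively, then extends across $0$.

\emph{Case $\nu<\infty$.} Put $s=\nu+2$. Since $P'=K'*F+G'$, the function $g_j(t)=\im P_j(t)-q_j(t)$ satisfies $|g_j|+|tg_j'|=O(|t|^{s-})$. The function
\begin{equation}\label{eq:Theta}
\Theta_j=\big(W_j(\zeta)+ig_j(\re\zeta)\big)^2\qquad\text{satisfies}\qquad|\bar\partial\Theta_j|\le|\Theta_j|^{1/2}\,|g_j'(\re\zeta)|,
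\end{equation}
and it equals $\xi_j^2$ on the diameter.

Let $\sigma_j$ be the supremum of all $\tau\ge0$ with $W_j=O(|\zeta|^\tau)$, and suppose that $\sigma_j<s$. By \eqref{eq:D2}, $\Theta_j$ is a polynomial up to $O(|\zeta|^{(\sigma_j+s)-})$. The same polynomial represents $W_j^2$ to this order. Since $2\sigma_j<\sigma_j+s$, its lowest term has degree $2\sigma_j$. The coefficient of this term is real, because $\Theta_j$ is real on the diameter. Taking the square root gives
\[
W_j=\tilde c_j\zeta^{\sigma_j}+O(|\zeta|^{\sigma_j+\varepsilon}),\qquad\xi_j(t)\sim\tilde c_jt^{\sigma_j},\qquad\tilde c_j^{\,2}\in\RR\setminus\{0\},\qquad2\sigma_j\in\mathbb Z .
\]
In particular $\xi_j$ has no zero in a punctured neighbourhood of $0$. This proves (b).

If $\sigma_j\ge s$, then $F_j=\text{polynomial}+O(|\zeta|^{s-})$. By the remark, the same holds if $\sigma_j<s$ is an integer. By the definition of $\nu$, some $\sigma_j<s$ is therefore not an integer, and the smallest such exponent equals $\nu$. This proves \eqref{eq:Fexp} and (a).

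\emph{Case $\nu=\infty$.} Each $\xi_j$ has an asymptotic power series at $0$. Either $\xi_j$ is flat, or the remark applies. Hence, on the diameter,
\[
F_j+L_jP_j=S_j+\text{a flat function},
\]
where $S_j$ is holomorphic near $0$ and $L_j:\CC\to\CC$ is real linear. If $\xi_j$ is flat, we take $L_j=i\im$ and $S_j=0$. Otherwise $L_j$ is zero or the identity, and the flat term is absent.

Consider the Volterra system $F^0+L(K*F^0+G)=S$ on the real axis. Written for real and imaginary parts, it has an analytic kernel and analytic data. Its Neumann series shows that the solution $F^0$ extends holomorphically to a disc. By Gronwall's lemma, $\tilde F=F-F^0$ is flat on the diameter. Since $\tilde F$ has an asymptotic power series in the half disc, it is flat there too.

Put $\tilde P=K*\tilde F$ and $\tilde\Theta_j=(\tilde F_j+i\im\tilde P_j)^2$ in the half disc. On the diameter, $\tilde F_j+i\im\tilde P_j$ equals $\xi_j$, is imaginary, or is real, according to the three choices of $L_j$. So $\tilde\Theta_j$ is real there. Let $A_m=\sup_{\DD_R^+}|\zeta|^{-m}|\tilde F|<\infty$. Then $|\tilde P|+|\tilde P'|\le CRA_m|\zeta|^m$, with $C$ independent of $m$. For small $R$, applying \eqref{eq:D1} to $\zeta^{-2m}\tilde\Theta_j$ gives
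\[
A_m^2\le C\max_j\sup_{\DD_R}|\zeta^{-2m}\tilde\Theta_j|\le CR^{-2m}+CR^2A_m^2 .
\]
Fix $R$ with $CR^2\le\frac12$. Then $|\tilde F(\zeta)|\le C(|\zeta|/R)^m$ for every $m$. Hence $F=F^0$ near $0$, and $F$ extends across $0$.

For the last assertion of the lemma, let $n=1$. If the zeros of $\xi_1$ accumulate at $0$, then (a) rules out \eqref{eq:Fexp}. So $\xi_1$ is analytic near $0$, and it vanishes identically.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:local}]
Lemma \ref{lem:dich} applies to $F=\Phi''$ and $P=B\Phi+G$ with $K(\zeta)=B\zeta$, once an affine function is absorbed into $G$. This proves (a). It also proves (b) when $F$ extends across $0$.

So assume \eqref{eq:Fexp}. Assume also, after relabelling, that $y_1(0)$ equals a bound and that the zeros of $\xi_1$ accumulate at $0$. We must show that $\xi_1$ vanishes identically on each side from which they accumulate. By Lemma \ref{lem:dich}, $c_1=0$, $c_2\ne0$ and $\xi_2\sim c_2t^\nu$. Thus $\mu_2\ne0$ on one side of $0$, and $y_2(0)$ equals a bound as well. Changing the sign of a component preserves the stated properties of $B$. By \eqref{eq:signs} we may therefore assume that, near $0$,
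\begin{equation}\label{eq:lower}
y_j-y_j(0)\ge0,\qquad\im\xi_j\ge0,\qquad\big(y_j-y_j(0)\big)\im\xi_j=0,\qquad j=1,2 .
\end{equation}
For $j=2$ and $t>0$ these conditions force $c_2>0$ or $c_2/i>0$. For $t<0$ they then force $e^{i\pi\nu}=i$ in both cases. Hence $e^{i\pi s}=i$.

Write $W=W_1$, $g=g_1$ and $\Theta=\Theta_1$, in the notation of the preceding proof. Then $W=O(|\zeta|^{s-})$. Since $P''=BF+G''$, we have
\[
P_1=\text{polynomial}+\alpha\zeta^s+O(|\zeta|^{s+\varepsilon}),\qquad\alpha=\frac{B_{12}c_2}{s(s-1)}\ne0,
\]
and this expansion may be differentiated. Put $\gamma_\pm(\tau)=e^{-s\tau}g(\pm e^\tau)$ and take $\varepsilon<\frac12$. As $\tau\to-\infty$,
\begin{equation}\label{eq:gamma}
\gamma_+\to\im\alpha,\qquad\gamma_-\to\re\alpha,\qquad\gamma_\pm'=O(e^{\varepsilon\tau}).
\end{equation}
Let $t_n\to0$ be nonzero zeros of $\xi_1$, all of the same sign, and put $R_n=|t_n|$.

\emph{Step 1: compactness at the scales $R_n$.} The number $2s$ is an integer, so $\Psi=\zeta^{-2s}\Theta$ is defined in a punctured disc $\DD_R\setminus\{0\}$. By \eqref{eq:Theta},
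\[
\Psi=O(|\zeta|^{0-}),\qquad|\bar\partial\Psi|\le C|\Psi|^{1/2}/|\zeta|,\qquad\Psi(t_n)=0 .
\]
The holomorphic function $\Psi-\mathcal K\bar\partial\Psi$ has a removable singularity at $0$. Put $m_n(\zeta)=\max(|\zeta|/R_n,R_n/|\zeta|)^{1/2}$ and $A_n=\sup|\Psi|/m_n<\infty$. Subtracting the value at $t_n$ gives, for $|\zeta|\le R/2$,
\[
|\Psi(\zeta)|\le C+CA_n^{1/2}\int_{\CC}\frac{|\zeta-t_n|\,m_n(\eta)^{1/2}}{|\eta|\,|\eta-\zeta|\,|\eta-t_n|}\,dA(\eta)\le C+CA_n^{1/2}m_n(\zeta)^{1/2}.
\]
The integral is estimated by scaling to $R_n=1$ and summing over dyadic annuli. Since $\Psi$ is bounded for $|\zeta|\ge R/2$, we get $A_n\le C+CA_n^{1/2}$. Hence $A_n\le C$.

It follows that $|W|\le C|\zeta|^sm_n^{1/2}$. Also $\Psi(R_n\zeta)$ and its $\bar\partial$ derivative are uniformly bounded for $\frac14<|\zeta|<4$. These functions are therefore uniformly H\"older continuous for $\frac12\le|\zeta|\le2$. Taking square roots as in Lemma \ref{lem:complex}, we find that a subsequence of $R_n^{-s}W(R_n\zeta)$ converges uniformly on the closed upper half of this annulus.

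\emph{Step 2: the limit is homogeneous.} Put $v=\re\int_0^\zeta W$, $\lambda=s+1$ and $V(\tau,\theta)=e^{-\lambda\tau}v(e^{\tau+i\theta})$. Then
\[
V_{\tau\tau}+2\lambda V_\tau+\lambda^2V+V_{\theta\theta}=0 .
\]
On the diameter, $v=y_1-y_1(0)$ and $\partial_\bn v=\im W=\im\xi_1-g$. Both $v$ and $v'$ vanish where $\im\xi_1\ne0$. Hence $[V_\theta V_\tau]_{\theta=0}^{\theta=\pi}=-\gamma_+V_\tau(\tau,0)-\gamma_-V_\tau(\tau,\pi)$. Multiply the equation by $V_\tau$ and integrate in $\theta$. The energy
\[
\mathcal E(\tau)=\frac12\int_0^\pi\big(V_\theta^2-V_\tau^2-\lambda^2V^2\big)\,d\theta+\gamma_+V(\tau,0)+\gamma_-V(\tau,\pi)
\]
is found to satisfy
\[
\mathcal E'(\tau)=2\lambda\int_0^\pi V_\tau^2\,d\theta+\gamma_+'V(\tau,0)+\gamma_-'V(\tau,\pi).
\]
The integrated form of this identity is justified by working on smaller sectors, since $v$ is $C^1$ up to the diameter.

The last two terms are integrable at $-\infty$, by \eqref{eq:gamma} and $W=O(|\zeta|^{s-})$. By Step 1, $\mathcal E(\log R_n)$ is bounded. Hence $\iint V_\tau^2<\infty$ near $\tau=-\infty$. Along a subsequence, $R_n^{-\lambda}v(R_n\zeta)$ therefore converges in $C^1$ on the half annulus to a harmonic function that is homogeneous of degree $\lambda$. Write this limit as $\re(a_0\zeta^\lambda)/\lambda$. Since $v\ge0$ on the diameter and $e^{i\pi\lambda}=-i$, we have $\re a_0\ge0$ and $\im a_0\ge0$. Moreover
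\begin{equation}\label{eq:limits}
R_n^{-s}\xi_1(R_n)\to a_0+i\im\alpha,\qquad R_n^{-s}\xi_1(-R_n)\to i(a_0+\re\alpha).
\end{equation}
Both limits have real squares and nonnegative imaginary parts.

\emph{Step 3: the zeros accumulate from one side only.} Suppose that $t_n<0$. Then $a_0=-\re\alpha$, and the first limit in \eqref{eq:limits} is $-\bar\alpha$. Hence $\re\alpha\le0\le\im\alpha$. Suppose instead that $t_n>0$. Then $a_0=-i\im\alpha$, and the second limit is $i\bar\alpha$. Hence $\im\alpha\le0\le\re\alpha$. Since $\alpha\ne0$, only one of these cases can occur.

Let $\Sigma$ be a short interval adjacent to $0$ on the side of the $t_n$, and let $\Sigma'=-\Sigma$. Then $\xi_1$ has no zero on $\Sigma'$. In either case $\alpha^2$ is real. Since $c_2^2$ is real and $\im B_{12}\ne0$, the entry $B_{12}$ is purely imaginary, and $\bar\alpha\in ic_2\RR$.

If $\Sigma$ is the negative side, then $\xi_1\in\bar\alpha\RR=ic_2\RR$ on $\Sigma'$, and $\xi_2\in ic_2\RR$ on $\Sigma$. If $\Sigma$ is the positive side, then $\xi_1\in i\bar\alpha\RR=c_2\RR$ on $\Sigma'$, and $\xi_2\in c_2\RR$ on $\Sigma$. Thus $\xi_1|_{\Sigma'}$ and $\xi_2|_\Sigma$ are either both imaginary or both real.

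\emph{Step 4: reduction to one component.} Suppose that both are imaginary. Then $\re F_2=0$ on $\Sigma$, so $K_{12}*F_2$ is real there. The function
\[
F_1+i\im(K_{11}*F_1+G_1)
\]
thus equals $\xi_1$ on $\Sigma$. It is imaginary on $\Sigma'$, where $\re F_1=0$. Lemma \ref{lem:dich} with $n=1$ gives $\xi_1\equiv0$ on $\Sigma$ near $0$.

Suppose that both are real, and put $U=F+P$. Then $\im U_2=0$ on $\Sigma$ and $\im U_1=0$ on $\Sigma'$. Solving $U=F+K*F+G$ for $F$ gives
\[
F=U+\hat K*U+\hat G,\qquad\hat K(\zeta)=\sum_{m\ge1}(-B)^m\frac{\zeta^{2m-1}}{(2m-1)!},
\]
with $\hat G$ holomorphic near $0$. Every power of $B$ has real diagonal entries and imaginary off-diagonal entries. So $\hat K_{12}*U_2$ is imaginary on $\Sigma$. The function
\[
iU_1+i\im\big(\hat K_{11}*(iU_1)+i\hat G_1\big)
\]
thus equals $-\im U_1+i\re F_1=i\xi_1$ on $\Sigma$. It is imaginary on $\Sigma'$. Lemma \ref{lem:dich} with $n=1$, applied to $iU_1$, again gives $\xi_1\equiv0$ on $\Sigma$ near $0$. This proves (b).
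\end{proof}

\end{document}
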